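\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Nor}{\mathcal{N}}

\begin{document}
\title{A Short Proof of Exact Recovery for Planted Random Energy and Weighted Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Corinzia, Penna, Mondada and Buhmann computed the error asymptotics of maximum likelihood in the planted Random Energy Model (P-REM). From these they derived exact recovery bounds for a weighted block model on uniform hypergraphs. We give a short, self-contained proof of both results. The first rests on a distribution-free observation: up to a logarithmic factor, the error probability equals the largest product of two tail probabilities. One quadratic minimization then gives the exponent from both sides. For the second, we choose the number of states so that every overlap with the planted community has the same signal-to-noise ratio. A single union bound then covers all regimes of community size and edge cardinality.
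\end{abstract}

\section{Introduction}
\subsection{Motivation and main contributions}
In a planted model, one solution receives a bias and all weights are perturbed by noise. The task is to find that solution again. Corinzia, Penna, Mondada and Buhmann \cite{CPMB} studied a Gaussian family of such models. Their central theorem gives the threshold and the error exponent of the P-REM, whose solutions have independent weights. Its main application is to the two-community Weighted Stochastic Block Model on $h$-uniform hypergraphs (2-hWSBM), whose solutions are correlated.

The proof in \cite{CPMB} writes the success probability of the P-REM as an integral, cuts it into three parts, and applies asymptotic expansions and steepest descent. The solutions of the block model are then covered by independent families, and the resulting bounds are optimized over the overlap. We show that none of these steps is needed.
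\begin{itemize}
\item In Section~\ref{sec:rem} we prove the P-REM theorems \cite[Thms.~2, 3]{CPMB}. Lemma~\ref{lem} shows that the obvious lower bound on the error is always tight up to a logarithm, so there is no Gaussian integral to evaluate.
\item In Section~\ref{sec:sbm} we prove the graph and hypergraph theorems \cite[Thms.~5, 6]{CPMB} together. Every overlap is handled by the same bound, and the three regimes follow from one non-asymptotic inequality.
\item In Section~\ref{sec:crit}, which the proofs above do not use, we check that this inequality is sharp for small communities. The critical value is the one conjectured in \cite{CPMB}.
\end{itemize}

\subsection{Related work}
The P-REM is a planted form of Derrida's model \cite{Derrida}. With one planted state it is also the problem of decoding orthogonal signals in Gaussian noise, and in that form its exponent is classical \cite[Ch.~5]{WJ}, \cite[Sec.~8.2]{Gallager}, \cite[Secs.~2.5, 3.6]{VO}; see also the account in \cite{Merhav}. These are the simplest earlier proofs known to us. They bound the error from above by integrating a truncated union bound piecewise, or by optimizing a fractional power of it. They obtain a lower bound by a separate argument and find that the exponents agree. We keep the classical lower bound, which places a threshold between the planted weight and its competitors. Lemma~\ref{lem} makes the other calculation unnecessary.

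The ingredients of that lemma are old: it uses the probability integral transform and the same integral as Fisher's rule for combining two $p$-values. The closest statement we know is due to Elkayam and Feder \cite[Thm.~2]{EF}. They compare a truncated union bound with a supremum of products by cutting the range into polynomially many slices.

For the block model on graphs, sharp thresholds are due to Hajek, Wu and Xu \cite{HWX}, who pass through weak recovery and a voting step. Yuan and Shang \cite{YS} treat hypergraphs in a similar way. Corinzia, Penna, Szpankowski and Buhmann \cite{CPSB} improve the constants of \cite{CPMB} without independent families, by tuning a threshold and estimating binomial coefficients for each overlap size. Liang, Ke and Honorio \cite{LKH} use a pairwise union bound for bounded weights, with unspecified constants.

Three ideas in Section~\ref{sec:sbm} come from these works. Grouping solutions by their intersection with the planted set, and cancelling its weight, is from \cite{CPMB,CPSB}. The inequalities \eqref{eq:count} appear in \cite{CPMB}, where the second is proved algebraically. Bounding the number of competitors by a power of $N$ proportional to the number of lost hyperedges appears in \cite{LKH}. We use such a power as the number of states of a P-REM, and this removes the dependence on the overlap. Our contribution is the proof, not the thresholds.

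\section{Planted Random Energy Model}\label{sec:rem}
\begin{definition}
In the $k$-P-REM, a set $S$ of $k$ out of $M+k$ states is chosen uniformly. Given $S$, the states have independent weights, with law $\Nor(\mu,\sigma^2)$ in $S$ and $\Nor(0,\sigma^2)$ outside. Here $\mu=\hat\mu\log M$ and $\sigma=\hat\sigma\sqrt{(\log M)/2}$. The signal-to-noise ratio (SNR) is $\gamma=\hat\mu/\hat\sigma>0$.
\end{definition}

We divide all weights by $\sigma$. They then have variance $1$, and the bias is $\gamma b$ with $b=\sqrt{2\log M}$. A \emph{solution} is a $k$-set $T$, and $W(T)$ is its total weight. The likelihood of $T$ is proportional to $e^{\gamma bW(T)}$ and the prior is uniform. Hence the best estimator returns the heaviest solution, which is almost surely unique. We write $\Pro_e$ for its error probability. Exact recovery is \emph{solvable} if $\Pro_e\to0$, and \emph{unsolvable} otherwise.

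\begin{theorem}[{\cite[Thm.~2]{CPMB}}]\label{thm:rem}
In the $1$-P-REM with fixed $\gamma$, as $M\to\infty$,
\[
\Pro_e=\begin{cases}
1-o(1) & \gamma<1,\\
M^{-(\gamma-1)^2+o(1)} & 1<\gamma\le2,\\
M^{-(\gamma^2/2-1)+o(1)} & \gamma\ge2.
\end{cases}
\]
In particular, the exact recovery threshold is $\gamma_c=1$.
\end{theorem}

\begin{lemma}\label{lem}
Let $X,Y$ be independent real random variables, where $Y$ has a continuous distribution function $F$. Suppose that
\[
p:=\sup_t\ \Pro[X\ge t]\,\Pro[Y\le t]
\]
is positive. Then $p\le\Pro[X\ge Y]\le p\log(e/p)$.
\end{lemma}
\begin{IEEEproof}
The event $\{X\ge t\ge Y\}$ implies $X\ge Y$, which gives the first inequality. By the definition of $p$, we have $\Pro[X\ge Y\mid Y]\le\min\{1,p/F(Y)\}$. Since $F(Y)$ is uniform on $(0,1)$, the right side has mean $\int_0^1\min\{1,p/u\}\,du=p\log(e/p)$.
\end{IEEEproof}

Let $\varphi$ be the standard Gaussian density and $Q$ its upper tail. Integration over $[x,x+1]$ and the Chernoff bound give
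\begin{equation}\label{eq:tail}
\varphi(x+1)\le Q(x)\le e^{-x^2/2}\qquad(x\ge0).
\end{equation}
Thus $Q(sb)\le M^{-s^2}$ for all $s\ge0$, and $Q(sb)=M^{-s^2+o(1)}$ for fixed $s\ge0$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rem}]
Let $Y\sim\Nor(\gamma b,1)$ be the planted weight and $X$ the largest of the other $M$ weights. Then $\Pro_e=\Pro[X\ge Y]$.

\textbf{Above the threshold.} For $\gamma>1$ put
\begin{equation}\label{eq:E}
E(\gamma)=\min_{1\le s\le\gamma}\ \{s^2-1+(\gamma-s)^2\}.
\end{equation}
The minimum is at $s=\max\{1,\gamma/2\}$ and equals the exponent in the theorem. By Lemma~\ref{lem}, it suffices to show $p=M^{-E(\gamma)+o(1)}$.

For $1\le s\le\gamma$, the union bound and \eqref{eq:tail} give
\begin{equation}\label{eq:two}
\Pro[X\ge sb]\le M^{1-s^2},\quad \Pro[Y\le sb]\le M^{-(\gamma-s)^2}.
\end{equation}
The two bounds at $s=1$ remain valid for all smaller thresholds, since the first equals $1$ and the second event shrinks. Likewise, the bounds at $s=\gamma$ remain valid for all larger thresholds. Hence
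\begin{equation}\label{eq:p}
p\le M^{-E(\gamma)}.
\end{equation}
For fixed $s\in[1,\gamma]$, both bounds in \eqref{eq:two} are tight up to a factor $M^{o(1)}$. For the second this is \eqref{eq:tail}. For the first, $q=Q(sb)=M^{-s^2+o(1)}$ satisfies $Mq\le1$, so independence gives
\[
\Pro[X\ge sb]\ge1-e^{-Mq}\ge Mq/2 .
\]
Taking the minimizing $s$ yields $p=M^{-E(\gamma)+o(1)}$.

\textbf{Below the threshold.} By \eqref{eq:tail}, for large $M$,
\[
MQ(b-2)\ge M\varphi(b-1)=e^{b-1/2}/\sqrt{2\pi}\to\infty .
\]
So $\Pro[X<b-2]\le e^{-MQ(b-2)}\to0$. The threshold $t=b-2$ in Lemma~\ref{lem} now gives
\begin{equation}\label{eq:low}
\Pro[X\ge Y]\ge Q\big(2-(1-\gamma)b\big)-o(1),
\end{equation}
which tends to $1$ when $\gamma<1$.
\end{IEEEproof}

\begin{theorem}[{\cite[Thm.~3]{CPMB}}]
Fix $\gamma$ and $0<\alpha<1$, and let $k\le M^\alpha$. Exact recovery in the $k$-P-REM is solvable if $\gamma>1+\sqrt\alpha$ and unsolvable if $\gamma<1$.
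\end{theorem}
\begin{IEEEproof}
An error occurs exactly when some planted weight is below $X$. Its probability therefore lies between that of the $1$-P-REM and $k$ times that value. If $\gamma>1+\sqrt\alpha$, then $E(\gamma)\ge\min\{(\gamma-1)^2,1\}>\alpha$. Both claims follow from Theorem~\ref{thm:rem}.
\end{IEEEproof}

The next section uses two by-products of the proof of Theorem~\ref{thm:rem}.

\begin{corollary}\label{cor}
Let $M>1$ be real, $b=\sqrt{2\log M}$ and $Y\sim\Nor(\gamma b,1)$. Let $X$ be the maximum of a family of $n\ge1$ standard Gaussians, the family being independent of $Y$.
\begin{enumerate}
\item[(a)] If $n\le M$ and $\gamma>1$, then $\Pro[X\ge Y]\le2M^{-(\gamma-1)^2/4}$, whatever the dependence within the family.
\item[(b)] If $n\ge M/2$ and the members are independent, then \eqref{eq:low} holds as $M\to\infty$, uniformly in $\gamma$.
\end{enumerate}
\end{corollary}
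\begin{IEEEproof}
(a) The proof of \eqref{eq:p} used only a union bound over the family. Moreover $p\log(e/p)\le2\sqrt p$, and $E(\gamma)\ge(\gamma-1)^2/2$ because $s^2-1\ge(s-1)^2$ in \eqref{eq:E}.
(b) We still have $nQ(b-2)\to\infty$, and this quantity does not involve $\gamma$.
\end{IEEEproof}

\section{Weighted Stochastic Block Model on Graphs and Hypergraphs}\label{sec:sbm}
\begin{definition}
Let $2\le h\le k<N$. In the 2-hWSBM, a set $S$ of $k$ out of $N$ nodes is chosen uniformly. Every $h$-set of nodes is a hyperedge. Given $S$, the hyperedges have independent weights, with law $\Nor(\mu,\sigma^2)$ for those contained in $S$ and $\Nor(0,\sigma^2)$ for the rest. Here $\mu=\hat\mu\log N$, $\sigma=\hat\sigma\sqrt{(\log N)/2}$ and $\gamma=\hat\mu/\hat\sigma>0$. The graph model is the case $h=2$.
\end{definition}

All of $k,h,\gamma$ may depend on $N$. We again divide by $\sigma$, so that the bias is $\gamma\sqrt{2\log N}$. Let $W(T)$ be the total weight of the hyperedges contained in $T$. As before, the best estimator returns the heaviest $k$-set. Put
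\[
D=\binom{k-1}{h-1},\qquad d=\frac Dh=\frac1k\binom kh .
\]
Each node of a solution lies in $D$ of its hyperedges.

\begin{theorem}[{\cite[Thms.~5, 6]{CPMB}}]\label{thm:sbm}
Exact recovery in the 2-hWSBM is unsolvable if $\gamma\le\gamma_-=1/\sqrt D$, and $\Pro_e\to1$ if $\limsup\gamma/\gamma_-<1$. It is solvable if $\gamma>\gamma_+$, where
\[
\gamma_+=\begin{cases}
\sqrt{2/d} & d=o(\log N),\\[2pt]
2\sqrt{\frac{1+\log2+1/c}{\log N}} & \frac d{\log N}\to c\in(0,\infty],\\[4pt]
2\sqrt{\frac{1+\log2}{(1-\alpha)\log N}} & \frac d{\log N}\to\infty,\ k\le N^\alpha,
\end{cases}
\]
and $0<\alpha<1$.
\end{theorem}

\textbf{Comment}: In \cite{CPMB} the third regime is labelled only by $k\lessapprox N^\alpha$. It has to be read as the regime of large communities beyond finite $c$, as written here. Otherwise it would include constant $k$, for which its $\gamma_+$ falls below $\gamma_-$. If $k$ grows like a power of $N$ and $h\le k-2$, then $d\ge(k-1)/2$ and the condition on $d$ is automatic.

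\begin{IEEEproof}
We condition on $S$ throughout.

\textbf{Solvability.} Suppose that $g:=\gamma\sqrt d>1$. Fix $I\subsetneq S$ and put $j=|S\setminus I|$. Let $\ell$ be the number of hyperedges contained in $S$ but not in $I$. Each node of $S\setminus I$ lies in $D$ of these hyperedges, and each hyperedge has $h$ nodes. Therefore
\begin{equation}\label{eq:count}
\ell\ge D,\qquad h\ell\ge jD .
\end{equation}
Choose $M=N^{\ell/d}$. Then \eqref{eq:count} says that $M\ge N^h$ and $M\ge N^j$.

There are at most $N^j\le M$ solutions $T$ with $T\cap S=I$. For each of them, $(W(T)-W(I))/\sqrt\ell$ is a standard Gaussian that involves no hyperedge contained in $S$. This family is thus independent of $Y=(W(S)-W(I))/\sqrt\ell$, which has variance $1$ and mean
\[
\gamma\sqrt{2\ell\log N}=g\sqrt{2\log M}.
\]
So the SNR is $g$ for every $I$. By Corollary~\ref{cor}(a), some such $T$ outweighs $S$ with probability at most $2M^{-(g-1)^2/4}$. Using $M\ge N^h$ and summing over $I$, we obtain
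\begin{equation}\label{eq:main}
\Pro_e\le2^{k+1}N^{-h(g-1)^2/4}.
\end{equation}

It remains to read off the constants. Suppose that
\[
\gamma\ge\gamma_*:=\frac{5}{4\sqrt d}+2\sqrt{\frac{\log2}{\log N}} .
\]
Then $(g-1)^2/4\ge1/64+d\log2/\log N$. Also $D\ge k-h+1$, since a fixed set of $h-1$ nodes of $S$ already lies in that many hyperedges of $S$. So \eqref{eq:main} gives
\[
\Pro_e\le2^{k+1-D}N^{-h/64}\le(2N^{-1/64})^h\to0 .
\]
Finally, $\gamma_*<\gamma_+$ for large $N$. In the first regime, $\gamma_*\sqrt d\to5/4<\sqrt2$. In the second, $(x+y)^2\le2x^2+2y^2$ gives
\[
\lim\gamma_*^2\log N\le\frac{25}{8c}+8\log2<4\Big(1+\log2+\frac1c\Big).
\]
The third value of $\gamma_+$ exceeds the second one with $c=\infty$.

\textbf{Unsolvability.} Exchange one fixed node of $S$ with each of the $N-k$ outside nodes, or exchange each of the $k$ nodes of $S$ with one fixed outside node. One of these choices gives $n\ge N/2$ solutions $T_1,\dots,T_n$. Any two of $S,T_1,\dots,T_n$ share exactly $k-1$ nodes, so the difference of their weights has variance $2D$.

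The jointly Gaussian variables $(W(T_i)-W(S))/\sqrt D$ therefore have variance $2$ and pairwise covariance $1$. Their mean is $-\gamma\sqrt{2D\log N}$. They thus have the same joint law as $X_i-Y$, where $X_i\sim\Nor(0,1)$ and $Y\sim\Nor(\gamma\sqrt{2D\log N},1)$ are all independent. Corollary~\ref{cor}(b), with $M=N$ and SNR $\gamma\sqrt D$, gives
\[
\Pro_e\ge Q\big(2-(1-\gamma\sqrt D)\sqrt{2\log N}\big)-o(1).
\]
This is at least $Q(2)-o(1)$ if $\gamma\sqrt D\le1$. It tends to $1$ if $\limsup\gamma\sqrt D<1$.
\end{IEEEproof}

\section{The Critical SNR for Small Communities}\label{sec:crit}
The critical value conjectured in \cite{CPMB} is $\gamma_c=\sqrt{h/D}$, that is, $g=1$. For graphs it follows from \cite{HWX}. Solvability above it is in \cite{CPSB}, and the same value governs the all-or-nothing transition in sparse tensor PCA \cite{NZ}. Inequality \eqref{eq:main} reaches this value, and the standard strong converse argument of channel coding (see \cite{VH}) matches it.

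\begin{theorem}
Let $k=o(\log N)$ and $\gamma=g\sqrt{h/D}$ with $g>0$ fixed. Then $\Pro_e\to0$ if $g>1$, and $\Pro_e\to1$ if $g<1$.
\end{theorem}
\begin{IEEEproof}
For $g>1$ use \eqref{eq:main}. For $g<1$, fix $S$ and let $L$ be the likelihood ratio of the model planted at $S$ against pure noise. In the planted model, $\log L\sim\Nor(A^2/2,A^2)$ with $A^2=2\gamma^2\binom kh\log N=2g^2k\log N$. Under pure noise, symmetry shows that $S$ is heaviest with probability $1/\binom Nk\le(k/N)^k$. Splitting according to whether $L>N^{gk}$ gives
\[
1-\Pro_e\le Q\Big((1-g)\sqrt{\tfrac12k\log N}\Big)+N^{gk}(k/N)^k ,
\]
and both terms tend to $0$.
\end{IEEEproof}

\section{Conclusion and future work}
The recovery theorems of \cite{CPMB} follow from Lemma~\ref{lem}, the tail bounds \eqref{eq:tail} and the double count \eqref{eq:count}. Since the lemma does not assume Gaussian weights, it reduces the P-REM with other continuous weight distributions to tail estimates as well. For large communities, the factor $2^k$ in \eqref{eq:main} is wasteful, and better bounds are known \cite{HWX,CPSB}. It would be of interest to reach those bounds by an equally short argument.

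\end{document}
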